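# Small Balls, Hausdorff Dimension, and Generalization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Şimşekli, Sener, Deligiannidis, and Erdogdu bounded the generalization error along a training trajectory in terms of its Hausdorff dimension. We give a short proof of both of their main theorems, with the original constants and no additional hypotheses. The proof rests on one observation: a large deviation at a single parameter forces a deviation on a whole ball, while the set of deviating parameters has small expected measure. Integrating against the measure supplied by their regularity assumption gives the first theorem, and integrating against Lebesgue measure gives the second. Beyond elementary measure theory, we use only Hoeffding's inequality. The argument shows that the second theorem needs neither its mixing nor its regularity assumption. With those assumptions, a few more lines give a finite-sample bound in which the number of parameters does not appear.

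## 1 Introduction

Training a neural network on $n$ data points amounts to approximately solving

$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f^{(i)}(w),$$

usually by stochastic gradient descent (SGD). Classical uniform bounds on the generalization error grow with $d$, although the algorithm visits only a thin subset of $\mathbb R^d$. Şimşekli et al. [ŞSDE20] proposed to measure this subset by its Hausdorff dimension. Their Theorem 1 uses a bound on the dimension that is uniform over training sets. Their Theorem 2 uses the dimension of the observed trajectory, under a mixing condition. We refer throughout to the corrected arXiv version of their paper.

Their proof of Theorem 1 passes from the Hausdorff to the Minkowski dimension through [Mat99, Theorem 5.7], then to covering numbers, and finally takes a union bound over a net. Their proof of Theorem 2 takes several pages. It adds an application of Egoroff's theorem to all sample sizes at once, a slicing of the range of the random dimension, and a decoupling argument on each slice.

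Birdal et al. [BLGŞ21] reused this proof for the persistent homology dimension, and Dupuis et al. [DDŞ23] extended the covering approach to data-dependent metrics. Hodgkinson et al. [HŞKM22] obtained a bound with a better rate by inserting a regular measure into the Fernique–Talagrand functional, which relies on generic chaining. Dupuis et al. [DVDŞ24] unified these results through PAC-Bayesian theory on random sets, followed by Rademacher and covering estimates. Their passage to a dimension assumes a form of uniformity in $n$; see the survey [LMR26]. The last two approaches give related bounds, with other constants and other measures of dependence. For bounded parameter sets, a rate $n^{-1/2}$ with $d$-dependent constants also follows from Donsker theory [vdV98, Example 19.7], again through chaining.

Our approach is to integrate Hoeffding's inequality once, against a suitable measure. Our contributions are the following.

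(i) We derive both theorems of [ŞSDE20] from one short lemma. The derivation uses no nets, Minkowski dimension, Egoroff's theorem, chaining, symmetrization, or decoupling. It is given in full in Sections S2.1–S2.3. The saving is moderate for the first theorem and removes nearly all of the proof of the second.

(ii) We make the phrase "for sufficiently large $n$" explicit. For the first theorem, our threshold does not involve $d$. For the second it does, and we show that the threshold can grow faster than any power of $d$. We complement this with a data-dependent bound that holds for every $n$.

Replacing a net by the mass of small balls is an old idea, and we do not claim it. It comes from majorizing measures [Fer75] and from PAC-Bayesian analysis (see [AB07]), and Li and Xu [LX26] recently based pointwise generalization bounds on it. The closest work in the present setting is [HŞKM22], which already uses the regular measure directly. What we add is that a first-moment computation at a single scale proves both original statements exactly.

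## 2 Technical Background

We write $B_d(x,r)$ for the closed Euclidean ball. The measure of a non-Borel set means its outer measure.

**The Hausdorff dimension.** For $A\subset\mathbb R^d$ and $s>0$, let

$$\mathcal H^s(A):=\lim_{\delta\to0}\ \inf\Big\{\sum_i \operatorname{diam}(A_i)^s:\ A\subset\bigcup_i A_i,\ \operatorname{diam}(A_i)<\delta\Big\},$$

where the covers are countable.

**Definition 1.** The Hausdorff dimension of $A$ is $\dim_{\mathrm H}A:=\sup\{s>0:\mathcal H^s(A)>0\}$, with $\sup\emptyset=0$.

**Hoeffding's inequality** [Hoe63]. If $\bar X$ is the average of $n$ independent random variables with values in $[0,B]$, then

$$\mathbb P\big(|\bar X-\mathbb E\bar X|>\varepsilon\big)\le 2e^{-2n\varepsilon^2/B^2}\qquad\text{for all }\varepsilon\ge0.$$

## 3 Small-Ball Mass and Generalization

**Mathematical setup.** We keep the setting of [ŞSDE20]. The training set $S=(z_1,\dots,z_n)$ consists of i.i.d. points of $\mathcal Z$ with law $\mu_z$. For a loss $\ell$, the population and empirical risks are

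$$\mathcal R(w):=\mathbb E_z\,\ell(w,z),\qquad \hat{\mathcal R}(w,S):=\frac1n\sum_{i=1}^n\ell(w,z_i).$$

An algorithm maps $S$ and its internal randomness $U\sim\mu_u$ to a trajectory $(w_t)_{t\in[0,1]}$ in $\mathbb R^d$ with $w_0=0$. The image of the trajectory is $\mathcal W_S$, and

$$\mathcal W:=\bigcup_{n\ge1}\ \bigcup_{S\in\mathcal Z^n}\mathcal W_S .$$

The set $\mathcal W$ depends only on $U$. As is implicit in [ŞSDE20], the loss is measurable in $z$ and the events in the theorems are measurable in $(S,U)$.

The assumptions of [ŞSDE20] are as follows.

**H1.** The loss takes values in $[0,B]$ and is $L$-Lipschitz in $w$, where $B,L>0$.

**H2.** The set $\mathcal W$ is almost surely bounded, and $U$ is independent of $S$.

**H3.** For each $n$ and each $S\in\mathcal Z^n$, we have $\dim_{\mathrm H}\mathcal W_S\le d_{\mathrm H}$, $\mu_u$-almost surely.

**H4.** For almost every value of $U$, there are a finite Borel measure $\mu$ on $\mathbb R^d$ with $\mu(\mathcal W)>0$ and numbers $a,b,r_0,s>0$ such that

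$$ar^s\le\mu(B_d(x,r))\le br^s\qquad(x\in\mathcal W,\ 0<r\le r_0).$$

For the last assumption, fix the value of $U$ and regard $S$ as the first $n$ terms of an infinite i.i.d. sequence. Let $N_\delta$ be the set of centers of a finite cover of $\mathcal W$ by closed $\delta$-balls. (In [ŞSDE20] the centers lie on a grid, which plays no role here.) Let $N_\delta(S)$ consist of the centers whose balls meet $\mathcal W_S$.

**H5.** Let $\mathfrak F$ be the $\sigma$-algebra generated by the variables $\hat{\mathcal R}(w,S)$, for $w\in\mathcal W$ and $n\ge1$. Let $\mathfrak G$ be generated by the events $\{x\in N_\delta(S)\}$, for rational $\delta>0$, $x\in N_\delta$, and $n\ge1$. There is a constant $M\ge1$ such that $\mathbb P(E\cap F)\le M\,\mathbb P(E)\,\mathbb P(F)$ for all $E\in\mathfrak F$ and $F\in\mathfrak G$.

**Small-ball mass.** We measure the size of a set by the following quantity.

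**Definition 2.** For nonempty $A\subset\mathbb R^d$ and $r>0$, let

$$m_r(A):=\sup_\pi\ \inf_{w\in A}\pi(B_d(w,r)),$$

where $\pi$ ranges over the Borel probability measures on $\mathbb R^d$.

Its reciprocal is known as a fractional or weighted covering number [AS15, LX26]. We need only the definition. Put

$$g(w):=\frac{\sqrt n}{B}\,\big|\hat{\mathcal R}(w,S)-\mathcal R(w)\big|,\qquad r_n:=\frac{B}{3L\sqrt n}.$$

**Lemma 1.** *Assume H1. For every fixed nonempty $A\subset\mathbb R^d$, every $n\ge1$, and every $t\in\mathbb R$,*

$$m_{r_n}(A)\ \mathbb P\Big(\sup_{w\in A}g(w)^2>t\Big)\le 6e^{-t}.$$

All proofs are in Section S2.

**Generalization bounds via Hausdorff dimension.** The statements in [ŞSDE20] do not specify what the threshold on $n$ may depend on. We prove them in both of the following senses.

- **(a)** For almost every $u$, there is an $n_0(u)$ beyond which the bound holds conditionally on $U=u$, for every $\gamma\in(0,1)$.
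- **(b)** For every $\gamma\in(0,1)$, there is a deterministic $n_0(\gamma)$ beyond which the bound holds under the joint law of $(S,U)$.

A threshold independent of both $u$ and $\gamma$ need not exist (Example S2).

**Theorem 1** ([ŞSDE20, Theorem 1]). *Assume H1–H4, and let $\mathcal Z$ be countable. For sufficiently large $n$, with probability at least $1-\gamma$,*

$$\sup_{w\in\mathcal W_S}|\hat{\mathcal R}(w,S)-\mathcal R(w)|\le B\sqrt{\frac{2d_{\mathrm H}\log(nL^2)}{n}+\frac{\log(1/\gamma)}{n}}.\tag{1}$$

The proof takes $\pi$ proportional to $\mu$. It shows that, in sense (a), it suffices to have

$$nL^2\ge1,\qquad r_n\le r_0,\qquad (nL^2)^{3d_{\mathrm H}/2}\ge 6\,(3/B)^s\,\mu(\mathbb R^d)/a .$$

These conditions do not involve $d$.

**Theorem 2** ([ŞSDE20, Theorem 2], with fewer hypotheses). *Assume H1 and H2, and let $M\ge1$. For sufficiently large $n$, with probability at least $1-\gamma$,*

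$$\sup_{w\in\mathcal W_S}|\hat{\mathcal R}(w,S)-\mathcal R(w)|\le 2B\sqrt{\frac{[\dim_{\mathrm H}\mathcal W_S+1]\log^2(nL^2)}{n}+\frac{\log(7M/\gamma)}{n}}.\tag{2}$$

The original statement also assumes H5, and H4 for every $\mathcal W_S$. Our proof takes $\pi$ uniform on a large ball. This costs a term of order $d\log n$, which $\log^2(nL^2)$ eventually exceeds.

The resulting threshold is exponential in $d$. A large threshold is inherent in the statement, since the dimension of $\mathcal W_S$ does not control its size at the scale $r_n$. In Example S1, all the original hypotheses hold with $B=L=M=\dim_{\mathrm H}\mathcal W_S=1$, and yet the threshold exceeds $e^{\sqrt d/24}$.

The same issue affects one step of the original proof. There, a bound $\min\{1,x_n\}\le c(\delta_n)\log n$ on the error $x_n$ in the covering exponent is used as if it were $x_n\le c(\delta_n)\log n$. This is justified when $c(\delta_n)\log n<1$, but Egoroff's theorem supplies no rate for $c$. Our proof does not need this step.

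**A finite-sample bound.** Lemma 1 also gives a bound in terms of the observed trajectory alone, with no threshold. This is where H5 is useful.

**Proposition 1.** *Assume H1, H2, and H5. For almost every value of $U$, every $n\ge1$, and every $\gamma\in(0,1)$, on an event of probability at least $1-\gamma$ over $S$,*

$$\sup_{w\in\mathcal W_S}|\hat{\mathcal R}(w,S)-\mathcal R(w)|\le B\sqrt{\frac{\log\big(1/m_{r_n/2}(\mathcal W_S)\big)+\log(6M/\gamma)}{n}}.\tag{3}$$

*If $\mathcal W_S$ satisfies H4, with $\mu,a,b,r_0,s$ allowed to depend on $n$ and $S$, and if $r_n\le2\min\{1,r_0\}$, then*

$$\log\frac1{m_{r_n/2}(\mathcal W_S)}\le \dim_{\mathrm H}\mathcal W_S\cdot\log\frac{6L\sqrt n}{B}+\log\frac{\mu(\mathbb R^d)}{a}.\tag{4}$$

Here the dimension multiplies a single logarithm, and $d$ does not appear. The proposition is not used in the proofs of the two theorems.

## 4 Conclusion

Both main theorems of [ŞSDE20] follow by integrating Hoeffding's inequality against one measure. The first uses the regular measure of H4, and the second uses Lebesgue measure. At a given sample size, the bound is governed by the small-ball mass of the trajectory at scale $n^{-1/2}$. The Hausdorff dimension controls this mass together with the regularity constants.

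## References

[AB07] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8:863–889, 2007.

[AS15] S. Artstein-Avidan and B. A. Slomka. On weighted covering numbers and the Levi–Hadwiger conjecture. *Israel J. Math.*, 2015. arXiv:1310.7892.

[BLGŞ21] T. Birdal, A. Lou, L. Guibas, and U. Şimşekli. Intrinsic dimension, persistent homology and generalization in neural networks. *NeurIPS*, 2021.

[DDŞ23] B. Dupuis, G. Deligiannidis, and U. Şimşekli. Generalization bounds with data-dependent fractal dimensions. *ICML*, 2023.

[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[DVDŞ24] B. Dupuis, P. Viallard, G. Deligiannidis, and U. Şimşekli. Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. *JMLR*, 25, 2024.

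[Fal04] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*. Wiley, 2004.

[Fer75] X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Mathematics* 480, Springer, 1975.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

[HŞKM22] L. Hodgkinson, U. Şimşekli, R. Khanna, and M. W. Mahoney. Generalization bounds using lower tail exponents in stochastic optimizers. *ICML*, 2022.

[LMR26] H. Leroux, J. Marcus, and J. Roger. A survey on data-dependent worst-case generalization bounds. arXiv:2605.13913, 2026.

[LX26] S. Li and Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.

[Mat99] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1999.

[ŞSDE20] U. Şimşekli, O. Sener, G. Deligiannidis, and M. A. Erdogdu. Hausdorff dimension, heavy tails, and generalization in neural networks. *NeurIPS*, 2020. Corrected version: arXiv:2006.09313.

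[vdV98] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

---

# Supplementary Document

## S1 The Dependence of the Threshold

These two examples support the remarks in Section 3. They are not needed for the proofs.

**Example S1 (dependence on $d$).** Let $d=4k$ and $V=\{0,1\}^d$. Let $z$ be uniform on $\mathcal Z=\{0,1\}^V$, and set

$$\ell(w,z)=\max_{v\in V}\ z_v\,(1-\|w-v\|)_+ .$$

Then $B=L=1$, and $\ell(v,z)=z_v$ for $v\in V$. Let the algorithm follow a fixed polygonal path from $0$ through all of $V$. Assumptions H1–H5 hold with $d_{\mathrm H}=M=1$ and with $\mu$ the arc length.

Let $n=kq$. For each $v\in V$, the quantity $2n(\hat{\mathcal R}(v,S)-\mathcal R(v))$ is a sum of $n$ independent uniform signs, which we split into $k$ blocks of size $q$. A block sum $X$ has $\mathbb EX^2=q$ and $\mathbb EX^4\le3q^2$. The Paley–Zygmund inequality states that $\mathbb P(Y\ge\theta\,\mathbb EY)\ge(1-\theta)^2(\mathbb EY)^2/\mathbb EY^2$ for $Y\ge0$ and $\theta\in(0,1)$. With $Y=X^2$, $\theta=1/4$, and symmetry, it gives

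$$\mathbb P(X\ge\sqrt q/2)\ge 3/32>1/16 .$$

All $k$ blocks are this large with probability at least $2^{-d}$, and then $g(v)^2\ge k/16=d/64$. These events are independent over the $2^d$ vertices, so

$$\mathbb P\Big(\max_{v\in V} g(v)^2\ge d/64\Big)\ge1-e^{-1}>1/2 .$$

Thus the conclusion of Theorem 2 fails for $\gamma=1/2$ whenever $k$ divides $n$ and $8\log^2n+4\log14<d/64$. For large $d$, some such $n$ exceeds $e^{\sqrt d/24}$.

**Example S2 (dependence on $u$ or $\gamma$).** Let $d=1$, $\mathcal Z=\{1,2,\dots\}$, and $\mu_z(z>k)=(k+1)^{-1/4}$. List the finite subsets of $\mathcal Z$ as $F_0,F_1,\dots$. Set $\ell(j,z)=\mathbf 1\{z\in F_j\}$, interpolated linearly between integers and constant on $(-\infty,0]$. Let $w_t=tU$, where $U$ is a positive integer. Assumptions H1–H5 hold with $B=L=d_{\mathrm H}=M=1$.

Let $j(S)$ be the index of the set of points in $S$. The weights of $\mu_z$ decrease, so this set has mass at most $1-(n+1)^{-1/4}$. The gap at $w=j(S)$ is therefore at least $(n+1)^{-1/4}$.

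Choose increasing positive integers $J_n$ with $\mathbb P(j(S)\le J_n)\ge1/2$, and let $\mathbb P(U=J_n)=1/(n(n+1))$. Then $j(S)\in\mathcal W_S$ with probability at least $1/(2n)$. For $\gamma=1/(3n)$, the right sides of (1) and (2) are $O(n^{-1/2}\log n)$. For all large $n$, both bounds therefore fail with probability greater than $\gamma$.

## S2 Postponed Proofs

### S2.1 Proof of Lemma 1

Consider the random set $D:=\{x\in\mathbb R^d:2g(x)^2>t-1\}$. By Hoeffding's inequality, $\mathbb P(x\in D)\le2e^{1-t}$ for each $x$; this is trivial when $t\le1$.

Suppose that $g(w)^2>t$ for some $w\in A$. The function $g$ is $(2L\sqrt n/B)$-Lipschitz, so every $x\in B_d(w,r_n)$ satisfies

$$t<\big(g(x)+\tfrac23\big)^2\le2g(x)^2+1 .$$

Hence $B_d(w,r_n)\subset D$. For any Borel probability measure $\pi$, Tonelli's theorem now gives

$$\inf_{w\in A}\pi(B_d(w,r_n))\cdot\mathbb P\Big(\sup_A g^2>t\Big)\le\mathbb E\,\pi(D)=\int\mathbb P(x\in D)\,\pi(\mathrm dx)\le2e^{1-t}\le6e^{-t}.$$

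Here $g$ is jointly measurable because it is continuous in $x$, and $\sup_Ag^2$ can be computed on a countable dense subset of $A$. Taking the supremum over $\pi$ finishes the proof. ∎

### S2.2 Proof of Theorem 1

We first recall the classical mass distribution principle [Fal04, Section 4.1], with its proof.

**Lemma S1.** *If $\mu(A)>0$, and $\mu(B_d(x,r))\le br^s$ for all $x\in A$ and $0<r\le r_0$, then $\dim_{\mathrm H}A\ge s$.*

*Proof.* A set of diameter $\rho<r_0$ that contains a point $x\in A$ lies in $B_d(x,r)$ for every $r>\rho$. Its measure is therefore at most $b\rho^s$. Summing over a cover of $A$ gives $\mathcal H^s(A)\ge\mu(A)/b>0$. ∎

*Proof of Theorem 1.* There are countably many training sets. So for almost every $u$, H4 holds and $\dim_{\mathrm H}\mathcal W_{S'}\le d_{\mathrm H}$ for all $S'$ at once. Fix such a $u$. Since $\mu(\mathcal W)>0$, some $\mathcal W_{S'}$ has positive measure, and Lemma S1 gives $0<s\le d_{\mathrm H}$.

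Let $n$ be so large that $r_n\le r_0$ and $nL^2\ge1$. The choice $\pi=\mu/\mu(\mathbb R^d)$ gives

$$m_{r_n}(\mathcal W)\ge a\,r_n^s/\mu(\mathbb R^d).$$

As $S$ is independent of $U$, we may apply Lemma 1 with $A=\mathcal W$ and $t=2d_{\mathrm H}\log(nL^2)+\log(1/\gamma)$. Since $\mathcal W_S\subset\mathcal W$, the conditional probability $p_n(u)$ that (1) fails satisfies

$$p_n(u)\le\gamma\cdot\frac{6\mu(\mathbb R^d)}{a}\Big(\frac3B\Big)^s(nL^2)^{s/2-2d_{\mathrm H}}.$$

The exponent is at most $-3d_{\mathrm H}/2<0$. So the factor multiplying $\gamma$ tends to zero, and it does not depend on $\gamma$. This proves (a).

For fixed $\gamma$, bounded convergence gives $\int p_n\,\mathrm d\mu_u\to0$. This proves (b). ∎

### S2.3 Proof of Theorem 2

Fix $u$ such that $\mathcal W\subset B_d(0,R)$ for some finite $R$. Taking $\pi$ uniform on $B_d(0,R+r_n)$ gives

$$m_{r_n}(\mathcal W)\ge(1+R/r_n)^{-d}.$$

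Let $t=\log^2(nL^2)+\log(1/\gamma)$. The right side of (2) is at least $B\sqrt{t/n}$. By Lemma 1 with $A=\mathcal W$, the conditional probability that (2) fails is at most

$$\gamma\cdot6\Big(1+\frac{3RL\sqrt n}{B}\Big)^d e^{-\log^2(nL^2)}.$$

The factor multiplying $\gamma$ tends to zero, since $e^{-\log^2(nL^2)}$ decays faster than any power of $n$. This proves (a), and (b) again follows by bounded convergence. ∎

### S2.4 Proof of Proposition 1

The decoupling step below is the standard max-information argument; see [DFH+15].

Fix $u$ and a rational $\delta\in(0,r_n/4]$. The set $N_\delta(S)$ takes finitely many values $T$. For each of them, define the fixed bounded set

$$A_T:=\bigcup\{\mathcal W_{S'}:S'\in\mathcal Z^n,\ N_\delta(S')=T\}\subset\mathcal W$$

and the event

$$E_T:=\Big\{\sup_{A_T}g^2>\log\frac{6M}{\gamma\,m_{r_n}(A_T)}\Big\}.$$

We have $m_{r_n}(A_T)>0$ as in Section S2.3, and Lemma 1 gives $\mathbb P(E_T)\le\gamma/M$. The event $E_T$ lies in $\mathfrak F$, because the supremum can be computed on a countable subset of $\mathcal W$. The event $\{N_\delta(S)=T\}$ lies in $\mathfrak G$. By H5,

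$$\sum_T\mathbb P\big(E_T\cap\{N_\delta(S)=T\}\big)\le\gamma\sum_T\mathbb P(N_\delta(S)=T)=\gamma .$$

So with probability at least $1-\gamma$, the event $E_T$ does not occur for the observed value $T=N_\delta(S)$.

For this $T$, we have $\mathcal W_S\subset A_T$. Every $w\in A_T$ lies in a $\delta$-ball centered in $T$, and that ball contains a point $y\in\mathcal W_S$. Then $\|w-y\|\le2\delta\le r_n/2$, so $B_d(y,r_n/2)\subset B_d(w,r_n)$. Hence $m_{r_n}(A_T)\ge m_{r_n/2}(\mathcal W_S)$, which proves (3).

For (4), take $\pi=\mu/\mu(\mathbb R^d)$ to get $m_{r_n/2}(\mathcal W_S)\ge a(r_n/2)^s/\mu(\mathbb R^d)$. Lemma S1 gives $s\le\dim_{\mathrm H}\mathcal W_S$, and $2/r_n=6L\sqrt n/B\ge1$. Taking logarithms yields (4). ∎
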